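# A counting proof of the complete uniform convergence of order-m frontier estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia and Simar (2005) proved that the empirical order-$m$ frontier and its isotonized version converge completely and uniformly to the full frontier when $m\to\infty$ and $m(\log n/n)^{1/2}\to0$. We give a short proof that only counts observations in finitely many fixed orthants and uses no uniform bound on the empirical distribution function. We assume that the output is bounded and that, on the compact set of inputs considered, the frontier is continuous and the input distribution function is continuous and positive. The conditions $m\to\infty$ and $m/n\to0$ then suffice. The second cannot be weakened under these assumptions, but it can be dropped if the frontier almost surely envelops the data. The same counts give a corresponding result for quantile frontiers.

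*AMS subject classification:* 62G05; 62G20; 62G35

*Keywords:* Monotone boundary; Order-$m$ frontier; Quantile frontier; Isotonization; Complete convergence

## 1. Introduction and notation

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector $(X,Y)\in\mathbb R^p_+\times\mathbb R_+$, where $X$ collects the inputs of a firm and $Y$ is its output. Vectors are compared componentwise. Write $F_X(x)=P(X\le x)$ and, when $F_X(x)>0$, $F(y|x)=P(Y\le y\mid X\le x)$. The function to be estimated is the frontier

$$\varphi(x)=\inf\{y\ge0: F(y|x)=1\},$$

which we set to $0$ where $F_X(x)=0$. It is nondecreasing in $x$.

Let $\widehat F_n(\cdot|x)$ be the empirical distribution function of those $Y_i$ for which $X_i\le x$. The order-$m$ estimator of Cazals et al. [2] and the order-$\alpha$ estimator of Aragon et al. [1] are

$$\widehat\varphi_{m,n}(x)=\int_0^\infty\big(1-[\widehat F_n(y|x)]^m\big)\,dy,\qquad \widehat q_{\alpha,n}(x)=\inf\{y\ge0:\widehat F_n(y|x)\ge\alpha\},$$

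for an integer $m\ge1$ and $\alpha\in(0,1]$. Both are set to $0$ if no $X_i\le x$. The case $\alpha=1$ is the free disposal hull (FDH) estimator $\widehat\varphi_n(x)=\max\{Y_i:X_i\le x\}$. Replacing $\widehat F_n$ by $F$ in the first formula gives the population order-$m$ frontier $\varphi_m$.

Daouia and Simar [5] studied these estimators on a compact set $D$. Their main result, Theorem 2.1, assumes that $Y$ is bounded and that $F_X$, $\varphi$ and all the $\varphi_m$ are continuous on $D$. It states that $\widehat\varphi_{m(n),n}$ and its isotonized version converge to $\varphi$ completely and uniformly on $D$ if $m(n)\to\infty$ and $m(n)(\log n/n)^{1/2}\to0$. Their proof passes through $\varphi_m$. The stochastic error $\widehat\varphi_{m,n}-\varphi_m$ is bounded by $m$ times a ratio involving the sup-norm errors of two empirical distribution functions, and these errors are controlled by Kiefer's multivariate inequality [11]. The bias $\varphi_m-\varphi$ is handled by a uniform convergence result of Florens and Simar [7]. Later work has addressed limit laws and bias correction (see, e.g., [3,4]); we know of no other proof of the theorem.

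Here we compare $\widehat\varphi_{m,n}$ with $\varphi$ directly. The estimator is close to $\varphi(x)$ once a fixed positive fraction of the sample has input at most $x$ and output nearly $\varphi(x)$, and hardly any such firm produces more than $\varphi(x)$. The size of that fraction does not matter, so $F$ need not be estimated accurately. By compactness, finitely many binomial counts guarantee the fraction for all $x\in D$ at once. Kiefer's inequality, the functions $\varphi_m$ and the bias result all disappear from the argument.

The ingredients have precedents. Finite coverings by sets of positive probability are standard in support estimation; see Devroye and Wise [6]. Girard and Jacob [9, proof of Theorem 1] use the positive mass just below the frontier to obtain pointwise complete convergence of a different estimator, based on high powers of $Y$. Lemma 3.2 below uses the sample compression device of learning theory, due to Littlestone and Warmuth (see [8]). The argument for the isotonized estimator is a special case of the one in [5, Lemma 3.1], and is included for completeness.

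## 2. Uniform convergence to the upper boundary

Fix a compact set $D\subset\mathbb R^p_+$ on which $F_X>0$, and let $\|\cdot\|$ be the sup-norm over $D$. Following [5], which adapts a procedure of Mukerjee and Stern [12], a bounded function $r$ on $D$ is isotonized by

$$r^u(x)=\sup_{x'\in D,\ x'\le x}r(x'),\qquad r^l(x)=\inf_{x'\in D,\ x'\ge x}r(x'),\qquad r^\#=\tfrac12(r^u+r^l).$$

We write $V_n\xrightarrow{\rm co.}0$ for complete convergence [10], that is, $\sum_nP(|V_n|>\eta)<\infty$ for all $\eta>0$. Our bounds hold outside explicit measurable events, so $P$ may be read as outer probability. The basic assumption is the following.

**(A)** There is a finite $\nu$ with $Y\le\nu$ almost surely, and the restrictions of $F_X$ and $\varphi$ to $D$ are continuous.

Continuity of the restrictions is the weakest reading of the continuity hypothesis in [5], and nothing is assumed about $\varphi_m$. Some additional conclusions use an envelopment condition.

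**(E)** With probability one, $Y\le\varphi(x)$ for all $x\in D$ such that $X\le x$.

Condition (E) holds in the production model of [5], where the support of $(X,Y)$ has a nondecreasing upper boundary that is identified with $\varphi$. It is not needed for our main result.

**Theorem 2.1.** *Assume* (A), *and let the integers $m(n)\ge1$ satisfy $m(n)\to\infty$ and $m(n)/n\to0$. Then*

$$\|\widehat\varphi^\#_{m(n),n}-\varphi\|\le\|\widehat\varphi_{m(n),n}-\varphi\|\xrightarrow{\rm co.}0 .$$

*More precisely, for each $\eta>0$ there are constants $k,c>0$ such that $P(\|\widehat\varphi_{m(n),n}-\varphi\|>\eta)\le ke^{-cn}$ for all large $n$. If* (E) *also holds, the condition $m(n)/n\to0$ may be omitted.*

This contains Theorem 2.1 of [5]. By the Borel–Cantelli lemma it also contains Theorem 2.2 there, which gives almost sure convergence when $m(n)\to\infty$ and $m(n)(\log\log n/n)^{1/2}\to0$. The exponent in our bound is of order $n$, against $n/m(n)^2$ in [5, Corollary 2.4], although our constants depend on $\eta$ and on the law of $(X,Y)$ in a less explicit way. The fact that $m(n)$ needs no upper bound under (E) is not stated in [5], but it could also be extracted from the proof of Lemma 3.3 there.

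The quantile estimator requires no further preparation.

**Theorem 2.2.** *Assume* (A), *and let $\alpha(n)\in(0,1]$ tend to $1$. If either $n(1-\alpha(n))\to\infty$ or* (E) *holds, then*

$$\|\widehat q^\#_{\alpha(n),n}-\varphi\|\le\|\widehat q_{\alpha(n),n}-\varphi\|\xrightarrow{\rm co.}0,$$

*with an exponential bound of the same form as in Theorem 2.1.*

Under (E) this gives Theorem 2.3 of [5], where $n(1-\alpha(n))\to0$. Taking $\alpha(n)=1$ gives their Lemma 3.3 on the FDH estimator. Both of those results rely on envelopment in [5] as well.

## 3. Lemmas and proofs

For $x\in\mathbb R^p_+$ and $t\in\mathbb R$, put

$$G(x,t)=P(X\le x,\ Y>t),\qquad N(x,t)=\#\{i\le n: X_i\le x,\ Y_i>t\}.$$

By the definition of $\varphi$, we have $G(x,\varphi(x))=0$ for every $x$, and $G(x,t)>0$ whenever $x\in D$ and $t<\varphi(x)$. The function $\varphi$ is Borel, since $\{\varphi\le t\}=\{G(\cdot,t)=0\}$ for $t\ge0$.

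The first lemma selects the orthants in which we count.

**Lemma 3.1.** *Assume* (A) *and let $\varepsilon>0$. There are finitely many pairs $(a_1,t_1),\dots,(a_k,t_k)$ with $G(a_j,t_j)>0$ such that every $x\in D$ satisfies $a_j\le x$ and $\varphi(x)-\varepsilon\le t_j$ for some $j$.*

**Proof.** Fix $z\in D$ and let $t=\varphi(z)-\varepsilon/2$, so that $G(z,t)>0$. For $\delta>0$ put $U=\{u\in D:|u-z|_\infty\le\delta\}$ and $b=z+(\delta,\dots,\delta)$. By (A) and the right-continuity of $F_X$, we can choose $\delta$ so small that

$$\varphi(u)-\varepsilon\le t\quad\text{and}\quad F_X(b)-F_X(u)<G(z,t)/p\qquad\text{for all }u\in U.$$

For $\ell=1,\dots,p$, let $u_\ell$ minimize the $\ell$th coordinate over the compact set $U$. Let $a$ be the componentwise minimum of $u_1,\dots,u_p$. Then $a\le u\le b$ for all $u\in U$, and $\{X\le a\}=\bigcap_\ell\{X\le u_\ell\}$. Hence

$$G(a,t)\ge G(b,t)-\sum_{\ell=1}^p\big(F_X(b)-F_X(u_\ell)\big)>G(b,t)-G(z,t)\ge0 .$$

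So the pair $(a,t)$ serves every point of $U$, which is a neighborhood of $z$ in $D$. Finitely many such neighborhoods cover $D$. □

Under (E), almost surely $N(x,\varphi(x))=0$ for all $x\in D$. The second lemma is needed only when (E) is not assumed.

**Lemma 3.2.** *If $Y$ is bounded, then with probability one $N(x,\varphi(x))\le p$ for all $x\in\mathbb R^p_+$.*

**Proof.** For a nonempty set $I\subset\{1,\dots,n\}$, let $Z_I$ be the componentwise maximum of the $X_i$, $i\in I$. For $j\notin I$, independence gives

$$P\big(X_j\le Z_I,\ Y_j>\varphi(Z_I)\big)=E\,G\big(Z_I,\varphi(Z_I)\big)=0 .$$

Suppose that, for some $x$, more than $p$ observations satisfy $X_i\le x$ and $Y_i>\varphi(x)$. For each of the $p$ coordinates, select one of these observations that maximizes it, and let $I$ be the set of selected indices. Some observation $j$ among them is not selected. It satisfies $X_j\le Z_I\le x$ and $Y_j>\varphi(x)\ge\varphi(Z_I)$. Thus one of the finitely many null events above occurs. □

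**Proof of Theorem 2.1.** Given $\eta>0$, apply Lemma 3.1 with $\varepsilon=\eta/2$, and put $c=\frac14\min_jG(a_j,t_j)>0$. Each count $N(a_j,t_j)$ is binomial with success probability at least $4c$. Markov's inequality applied to $e^{-N(a_j,t_j)}$ (Chernoff's method), together with $1-e^{-1}>\frac12$, gives

$$P\big(N(a_j,t_j)\le cn\big)\le e^{cn}\,E\,e^{-N(a_j,t_j)}\le e^{cn}(1-2c)^n\le e^{-cn}.$$

Let $\Omega_n$ be the event that all $k$ counts exceed $cn$, that all $Y_i\le\nu$, and that none of the null events in the proof of Lemma 3.2 occurs. Then $P(\Omega_n)\ge1-ke^{-cn}$.

On $\Omega_n$, for every $x\in D$, Lemma 3.1 gives $N(x,\varphi(x)-\varepsilon)>cn$. In particular, the number of $X_i\le x$ lies in $(cn,n]$. Since $1-\widehat F_n(y|x)$ is $N(x,y)$ divided by that number,

$$\widehat F_n(y|x)<1-c\ \ \text{ for } y\le\varphi(x)-\varepsilon,\qquad 1-\widehat F_n(y|x)\le\frac{p}{cn}\ \ \text{ for } y\ge\varphi(x).\tag{1}$$

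Now

$$\varphi(x)-\widehat\varphi_{m,n}(x)=\int_0^{\varphi(x)}[\widehat F_n(y|x)]^m\,dy-\int_{\varphi(x)}^{\nu}\big(1-[\widehat F_n(y|x)]^m\big)\,dy.\tag{2}$$

By (1), the first integral lies in $[0,\ \varepsilon+\nu(1-c)^m]$. By (1) and the inequality $1-s^m\le m(1-s)$, the second lies in $[0,\ \nu pm/(cn)]$. Therefore, on $\Omega_n$ and for every $m\ge1$,

$$\|\widehat\varphi_{m,n}-\varphi\|\le\varepsilon+\nu(1-c)^m+\frac{\nu pm}{cn}.\tag{3}$$

Under (E) the second integral vanishes on $D$ almost surely, and the last term of (3) can be deleted. In either case, with $m=m(n)$, the bound is at most $\eta$ for all large $n$. For these $n$ we obtain $P(\|\widehat\varphi_{m(n),n}-\varphi\|>\eta)\le ke^{-cn}$, which is summable.

Finally, let $r$ be bounded on $D$ and put $d=\|r-\varphi\|$. Because $\varphi$ is nondecreasing, $r^u\le\varphi+d$ and $r^l\ge\varphi-d$ on $D$. Since $r^l\le r^\#\le r^u$, it follows that

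$$\|r^\#-\varphi\|\le\|r-\varphi\|.\tag{4}$$

Taking $r=\widehat\varphi_{m(n),n}$ completes the proof. □

**Proof of Theorem 2.2.** Keep the preceding notation and work on $\Omega_n$. For large $n$ we have $\alpha(n)\ge1-c$, so the first part of (1) gives $\widehat q_{\alpha(n),n}\ge\varphi-\varepsilon$ on $D$. If $n(1-\alpha(n))\to\infty$, the second part gives $\widehat F_n(\varphi(x)|x)\ge\alpha(n)$ for all $x\in D$ and all large $n$. Under (E) the same inequality holds almost surely, its left side being $1$. Hence $\widehat q_{\alpha(n),n}\le\varphi$ on $D$. So $P(\|\widehat q_{\alpha(n),n}-\varphi\|>\eta)\le ke^{-cn}$ for large $n$, and (4) gives the remaining inequality. □

**Remark 3.3.** Suppose that $Y$ is bounded, that $D$ is interior to the support of $X$, and that $\varphi$, as a function on $\mathbb R^p_+$, is continuous at each point of $D$. The argument is then shorter still, and continuity of $F_X$ is not used.

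For Lemma 3.1, enclose $z\in D$ in a small open box with lower corner $a$ and upper corner $b$, such that $F_X(a)>0$ and $\varphi(b)-\varphi(a)<\varepsilon/2$. The pair $(a,\varphi(a)-\varepsilon/2)$ serves the whole box.

Lemma 3.2 is unnecessary because (E) holds. Indeed, almost surely $Y\le\varphi(b)$ for every rational vector $b\ge X$, and we may let $b$ decrease to $x\in D$.

## 4. An illustration

The following example shows that, under (A) alone, the condition $m(n)/n\to0$ cannot be weakened. Let $p=2$ and let $S$ be the segment $\{x\in\mathbb R_+^2:x^1+x^2=1\}$. With probability $\frac12$, draw $(X,Y)$ uniformly from $[0,1]^3$. Otherwise draw $X$ uniformly from $S$ and set $Y=2$. Take

$$D=\{x:\ x^1\ge\tfrac14,\ x^2\ge\tfrac14,\ x^1+x^2\le1\}.$$

For $x\in D$, the set $\{u:u\le x\}$ meets $S$ in at most one point. Hence $F_X(x)=x^1x^2/2$ and $\varphi(x)=1$ on $D$, and (A) holds with $\nu=2$.

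With probability $1-(3/4)^n$, some observation has $X_i\in S\cap D$ and $Y_i=2$. At $x=X_i$ we then have $\widehat F_n(y|x)\le1-1/n$ for all $y<2$. If $\Omega_n$ also occurs, (2) gives

$$\widehat\varphi_{m,n}(x)-\varphi(x)\ge1-e^{-m/n}-\varepsilon-2(1-c)^m .$$

Here $\varepsilon>0$ is arbitrary and $c$ depends only on $\varepsilon$. So if $m(n)\to\infty$ but $m(n)/n\not\to0$, then $\|\widehat\varphi_{m(n),n}-\varphi\|$ does not tend to $0$ even in probability.

At the same point $x$, we have $\widehat q_{\alpha,n}(x)=2$ whenever $n(1-\alpha)<1$. Thus (A) alone does not make the FDH estimator, or quantile estimators of such extreme order, uniformly consistent. The example lies outside the production model of [5], since $\varphi$ is below the upper boundary of the support on $S\cap D$.

## 5. Conclusions

Under (A), the complete uniform convergence of the order-$m$ estimator follows from a finite covering, a binomial tail bound and the observation that at most $p$ sample points can overshoot the frontier at any input level. The last step is unnecessary when the frontier envelops the data.

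The resulting inequality (3) shows the role of each growth condition. The requirement $m\to\infty$ brings the estimator up to the frontier, and $m/n\to0$ removes the effect of the few observations that may lie above it.
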